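# Single-Timescale Joint Training and Loss-Free Load Balancing for Mixtures of Experts and Balanced Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of experts and online clustering methods can keep their $N$ units equally loaded by adding a bias to each routing cost and adjusting it according to the observed load. Existing analyses of this *loss-free* rule do not cover convergence of the model that is trained alongside it. The joint problem is difficult because its dual side is not strongly concave and, under hard routing, its primal side is neither smooth nor weakly convex. We prove two $O(\varepsilon^{-4})$ sample complexity bounds for joint training, both with *one* data point per step and a *constant* ratio between step sizes. The first concerns hard top-$K$ routing when the routing cost is also the training objective, as in balanced $k$-means and learning with an unregularized semi-discrete Wasserstein loss. It holds for plain stochastic descent-ascent and needs no density, margin or connectivity assumption. A step-size ratio of order $N^3$ suffices, and we show that this order is necessary. The second bound concerns an arbitrary loss with a separate, sampled router. Here the plain rule can stall at nonstationary points, and we repair it with one extra vector of length $N$. The constants are polynomial in the inverse routing temperature, whereas arguments based on strong concavity give exponential ones.

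## 1 Introduction

A mixture of experts (MoE) sends each input to $K$ of its $N$ experts. Without intervention, training tends to concentrate the inputs on a few of them. The same collapse occurs in online clustering and in self-supervised learning with prototypes. One remedy solves a balanced assignment problem on every batch (Asano et al., 2020; Caron et al., 2020; Lewis et al., 2021). A cheaper one keeps a bias for each unit and uses it to handicap the overloaded units. This idea goes back to the conscience rule of DeSieno (1988). Under the name auxiliary-loss-free balancing (Wang et al., 2024), it is used to train large language models (DeepSeek-AI, 2024).

The theory of this rule concerns the biases alone. Han and Zhong (2025) identify it as a dual method for an assignment problem and analyze it when the scores are fixed or randomly generated. In training, however, the biases determine which inputs each unit learns from, and learning changes the scores that the biases must balance.

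In its basic form, this feedback loop is stochastic descent-ascent on

$$
\min_{\theta\in\mathbb R^d}\ \max_{b\in\mathbb R^N}\Big\{f(\theta,b):=\mathbb E_{x\sim\mathcal D}\Big[\min_{|S|=K}\sum_{i\in S}\big(c_i(\theta,x)+b_i\big)\Big]-\langle a,b\rangle\Big\}.\tag{1}
$$

Here $c_i$ is the cost of unit $i$ and $a$ is the vector of target loads. Standard nonconvex-concave methods need $O(\varepsilon^{-8})$ samples with two timescales (Lin et al., 2020), or $\tilde O(\varepsilon^{-6})$ with two loops (Rafique et al., 2022). Even these rates require weak convexity in $\theta$, which the inner minimum destroys. Smoothing the minimum restores regularity, but the resulting strong concavity can be exponentially small in the inverse temperature. We therefore ask:

*Does joint training with loss-free balancing converge on one timescale, with one sample per step, at the rate of ordinary SGD? Can the same be achieved when the router is separate from the loss?*

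Our approach comes from the work of Qiu et al. (2020) on nonlinear temporal-difference learning. They charge the tracking error of the dual variable to the same potential as the primal objective, and they use exponential averaging in place of large batches. Their argument needs strong concavity. We replace it by a combinatorial fact: *the probability of routing an input differently from the balanced router is at most a polynomial in $N$ times the load imbalance*, however flat the dual function is. This leads to three results.

- For hard routing, plain descent-ascent on (1) reaches near-stationarity of the exactly balanced objective, together with approximate balance, in $O(\varepsilon^{-4})$ samples (Theorem 1). The data distribution may have atoms or disconnected support.
- The required ratio of bias step to parameter step is $\Theta(N^3)$ in the worst case. Below this order, even a global optimum can repel the iterates (Theorem 2).
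- For a general loss and a sampled router, a single-loop momentum algorithm finds an $\varepsilon$-stationary point of the exactly balanced loss in $O(\varepsilon^{-4})$ samples (Theorem 3). It evaluates only the selected experts, and its guarantee contains no condition number.

To our knowledge, these are the first such guarantees for joint training. Table 1 compares them with earlier results.

**Table 1.** Guarantees relevant to training under load balancing. Here $\mu$ is the strong concavity modulus of the dual problem.

| Work | Trains $\theta$ | Requirement | Guarantee | One timescale, one loop |
|---|---|---|---|---|
| Han and Zhong (2025) | No | Fixed or random scores | Balance, dual regret | Biases only |
| Sanjabi et al. (2018) | Yes | Regularization, inner solver | Stationarity up to solver error | No |
| Lin et al. (2020) | Yes | Weak convexity | $O(\varepsilon^{-8})$ | No |
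| Rafique et al. (2022) | Yes | Weak convexity | $\tilde O(\varepsilon^{-6})$ | No |
| Qiu et al. (2020); Chen et al. (2024) | Yes | Smoothness, $\mu>0$ | $\mathrm{poly}(1/\mu)\,\varepsilon^{-4}$ | Yes |
| Theorem 1 | Yes | Hard routing by cost | $\mathrm{poly}(N)\,\varepsilon^{-4}$ | Yes |
| Theorem 3 | Yes | Sampled routing, general loss | $\mathrm{poly}(N)\,\varepsilon^{-4}$ | Yes |

**Related Work.** For $K=1$, the maximization in (1) is the dual of semi-discrete optimal transport. Genevay et al. (2016) solve it by stochastic ascent for a fixed cost. Chen et al. (2019) alternate transport solves with generator updates, and Houdard et al. (2023) show that the usual gradient formula can fail without regularization. Ahrac et al. (2026) study a router made of moving-average centroids and balancing biases experimentally. Shi and Luo (2026) treat general nonsmooth nonconvex-concave problems under a Goldstein-type saddle criterion.

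Several of our tools have precedents. For $K=1$ and hard assignments, Bansil and Kitagawa (2022) bound the change in transport cells by $O(N)$ times the $\ell_1$ change in their masses. Lemma 1 is a version for sampled $K$-subsets, and its part (b) is related to the weight-independent least-squares bounds of Stewart (1989). Our stationarity measure is the concave counterpart of that of Davis and Drusvyatskiy (2019). Potentials of the form "objective plus dual gap" appear in Yang et al. (2020). Tracking an adjoint variable is standard in bilevel optimization (Dagréou et al., 2022; Chen et al., 2024).

**Notation.** The letter $S$ denotes a $K$-element subset of $\{1,\dots,N\}$, where $1\le K<N$. Its indicator vector is $1_S$, and $v_S=\sum_{i\in S}v_i$ for $v\in\mathbb R^N$. The all-ones vector is $\mathbf 1$. Norms are Euclidean or spectral, $\mathcal P_\Lambda$ is the projection onto $\Lambda$, and $\mathbb E_t$ conditions on the history before $x_t$ is drawn.

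## 2 Load Balancing with Routing Biases

Fix target loads $a\in(0,1)^N$ with $\sum_i a_i=K$. The usual choice is $a_i=K/N$. A hard router sends $x$ to the $K$ units with the smallest values of $c_i(\theta,x)+b_i$, so costs are negative scores. After the set $S$ is selected, the biases move in the direction $1_S-a$. This is the proportional form of the loss-free rule. The default rule of Wang et al. (2024) uses the sign of a batch imbalance instead, and we do not analyze that variant.

In the following examples, the parameters are trained on the routing cost itself.

- **Balanced $k$-means and centroid routers.** Here $c_i=\frac12\|x-\theta_i\|^2$.
- **Wasserstein learning.** Here $x$ is latent noise, and $c_i$ is the transport cost between a generated sample and the $i$-th data point.
- **Competitive experts.** Here $c_i$ is the loss of expert $i$ minus the logarithm of its trainable gate probability.

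Section 4 treats this situation. In a general MoE, the loss $\ell_S(\theta,x)$ is a different function from the routing cost and need not be additive over $S$. Section 5 treats that case.

## 3 Problem Formulation

A *plan* $\pi$ is a conditional law of $S$ given $x$. Its cost and its imbalance are

$$
\mathcal C(\theta,\pi)=\mathbb E_\pi[c_S(\theta,x)],\qquad u(\pi)=\mathbb E_\pi[1_S]-a .
$$

Thus $f(\theta,b)=\min_\pi\{\mathcal C(\theta,\pi)+\langle b,u(\pi)\rangle\}$. The objective is

$$
\Phi(\theta):=\max_b f(\theta,b).
$$

By linear programming duality, $\Phi(\theta)$ is the least cost of a plan with $u(\pi)=0$. It is the population cost under exact balance, with no regularization and no batch approximation.

**Remark 1.** If $\mathcal D$ has atoms, there may be no bias for which deterministic routing is balanced. The router then alternates between assignments, and the instantaneous gradients need not become small. A convergence statement must therefore allow some averaging.

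## 4 Single-Timescale Algorithm for Hard Routing

Algorithm 1 combines SGD with the loss-free rule. The vector $g_t$ is $\nabla c_{S_t}(\theta_t,x_t)$, or any estimate of it that is unbiased given the history, $x_t$ and $S_t$.

> **Algorithm 1: Joint training with loss-free balancing**
>
> Start from $\theta_0,b_0$. For $t=0,\dots,T-1$:
> 1. Draw $x_t\sim\mathcal D$ independently of the past.
> 2. Choose $S_t\in\arg\min_S\{c_S(\theta_t,x_t)+(b_t)_S\}$, breaking ties by any measurable rule.
> 3. Set $\theta_{t+1}=\theta_t-\gamma g_t$.
> 4. Set $b_{t+1}=b_t+\eta(1_{S_t}-a)$.

### 4.1 Theoretical Results

**Assumptions.** Throughout the paper, $c_i(\theta,\cdot)$ is integrable for every $\theta$.

**Assumption 1.** For all $x,S,S'$, the function $c_S(\cdot,x)$ has an $L$-Lipschitz gradient, and $c_S(\cdot,x)-c_{S'}(\cdot,x)$ is $G$-Lipschitz, where $L,G>0$.

**Assumption 2.** $\mathbb E_t\|g_t-\mathbb E_tg_t\|^2\le\sigma^2$ and $\Phi^*:=\inf\Phi>-\infty$.

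We write

$$
\kappa=GN^{3/2},\qquad \Delta=2\big(\Phi(\theta_0)-\Phi^*\big)+\big(\Phi(\theta_0)-f(\theta_0,b_0)\big).
$$

**Convergence Metric.** The function $f(\theta,b)-\frac L2\|\theta\|^2$ is jointly concave, so $\Phi-\frac L2\|\cdot\|^2$ is concave. With $\rho=100L$, we may therefore define

$$
\hat\theta_t=\arg\max_{\theta}\Big\{\Phi(\theta)-\frac\rho2\|\theta-\theta_t\|^2\Big\}.
$$

The vector $\rho(\hat\theta_t-\theta_t)$ belongs to the Clarke subdifferential $\partial\Phi(\hat\theta_t)$.

Let $u_t=\mathbb E_t[1_{S_t}]-a$. With $\nu=16\gamma L$, define its momentum average by $\bar u_0=0$ and $\bar u_{t+1}=(1-\nu)\bar u_t+\nu u_t$. Our metric is

$$
\mathfrak M_t^2:=\rho^2\|\hat\theta_t-\theta_t\|^2+\kappa^2\|\bar u_t\|^2 .
$$

If $\mathfrak M_t\le\varepsilon$, then $\theta_t$ lies within $\varepsilon/\rho$ of a point where $\Phi$ has a subgradient of norm at most $\varepsilon$. In addition, the recent imbalance is at most $\varepsilon/\kappa$.

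**Convergence Analysis.**

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $T$ be even. If $\frac1{8LT}\le\gamma\le\frac1{16L}$ and $\eta\ge32\kappa^2\gamma$, then Algorithm 1 satisfies*

$$
\frac2T\sum_{t=T/2+1}^{T}\mathbb E\,\mathfrak M_t^2\le\frac{100\Delta}{\gamma T}+6400L(\gamma\sigma^2+\eta K).\tag{2}
$$

*In particular, take $\eta=32\kappa^2\gamma$ and $\gamma=\sqrt{\Delta/(L(\sigma^2+K\kappa^2)T)}$. For small $\varepsilon$, the left side is at most $\varepsilon^2$ after*

$$
T=O\big(L\Delta(\sigma^2+KG^2N^3)\,\varepsilon^{-4}\big)
$$

*samples.*

The ratio $\eta/\gamma=32G^2N^3$ does not depend on $\varepsilon$ or $T$. Its dependence on $N$ cannot be improved.

**Theorem 2.** *For every $N\ge2$ there is an instance with $d=K=L=\sigma=1$ and $G=2$, in which $(\theta,b)=(0,0)$ is a global solution of (1), with the following property. Fix a ratio $0<\eta/\gamma\le N^3/576$, a start $\theta_0\in(0,1/8]$ and $b_0=0$, and let $\gamma=1/(8T)$. Then $\Delta=\theta_0+\theta_0^2$, and*

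$$
\lim_{T\to\infty}\Pr\big(\mathfrak M_t\ge1/80\ \text{ for all }T/2<t\le T\big)=1 .
$$

Since $\theta_0$ can be arbitrarily small, no bound of the form (2) holds at such a ratio, whatever its constants.

**Remark 2 (Optimality in $\varepsilon$).** When all the $c_i$ coincide, our setting contains the minimization of an $L$-smooth function from unbiased gradients of variance $\sigma^2$. In high dimension, this requires $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ queries (Arjevani et al., 2023). The exponent in Theorem 1 is therefore optimal for the oracle considered here. This lower bound does not apply to methods that can re-evaluate exact sample gradients.

**Remark 3 (Balanced $k$-means).** Suppose the data and the initial centers lie in a ball of radius $R$. Each update is a convex combination, so the centers stay in that ball. Continuing the squared distance linearly beyond distance $3R$ changes neither the iterates nor $\Phi$ within distance $R$ of them. Theorem 1 then applies with $K=L=1$, $G=5R$ and $\sigma=2R$, for every distribution on the ball.

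## 5 Single-Timescale Algorithm for General Routers

We now let the loss $\ell_S(\theta,x)$ be arbitrary. The parameter $\theta$ contains both the router and the experts. Under hard routing the expected loss can be discontinuous, so we sample the route from

$$
p_{\theta,b}(S\mid x)\ \propto\ \exp\big(-c_S(\theta,x)-b_S\big).\tag{3}
$$

For $K=1$ this is softmax routing. A temperature $\tau$ is introduced by replacing $c$ with $c/\tau$, and hard routing is the limit $\tau\to0$.

Let $\mathrm{load}(\theta,b)=\mathbb E_{\theta,b}[1_S]$. There is a unique $b^*(\theta)\perp\mathbf 1$ whose load is $a$ (Section A). The objective is the exactly balanced loss

$$
J(\theta)=\mathbb E_{\theta,b^*(\theta)}[\ell_S(\theta,x)].
$$

Balancing the loads is not enough to optimize $J$, as two examples with $N=2$, $K=1$ and $a=(\frac12,\frac12)$ show.

- *Differentiating with the route held fixed.* Let $x=\pm1$ be uniform and $c_2-c_1=\theta x$. Expert 1 has loss $0$ on $x=1$ and loss $1$ on $x=-1$, and expert 2 has the reverse. The update is zero, although $J'(0)=-1/4$.
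- *Differentiating with the bias held fixed.* Let $c_2-c_1=\theta$, $\ell_1=(1+\sin\theta)/4$ and $\ell_2=\ell_1+1/2$. At balance, the mean gradient is $J'(\theta)-1/8$. Every rest point therefore has $J'=1/8$.

To correct this, we keep a vector $\lambda$ that estimates the marginal loss of giving more load to each expert. For $w=(\theta,\lambda,b)$, draw $x\sim\mathcal D$ and $S\sim p_{\theta,b}(\cdot\mid x)$, and form $\hat F(w)=(\hat F^\theta,\hat F^\lambda,\hat F^b)$ with

$$
\begin{aligned}
\hat F^\theta&=\nabla\ell_S-(\ell_S-\lambda_S)\big(\nabla c_S-\mathbb E[\nabla c_S\mid x]\big),\\
\hat F^\lambda&=(\lambda_S-\ell_S)\big(1_S-\mathbb E[1_S\mid x]\big),\\
\hat F^b&=a-1_S .
\end{aligned}
$$

The conditional means involve only the router. Sampling from (3) and computing its marginals take $O(NK)$ operations by dynamic programming. Algorithm 2 applies the momentum and averaged projection steps of Qiu et al. (2020) to these three directions.

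> **Algorithm 2: Loss-free balancing with a general router**
>
> Let $\Lambda=[-N,N]^N$. Start from $w_0$ with $\lambda_0\in\Lambda$, and set $m_0=\hat F(w_0)$. For $t=0,\dots,T-1$:
> 1. Set $\theta_{t+1}=\theta_t-\nu_t\eta^3m_t^\theta$.
> 2. Set $\lambda_{t+1}=\lambda_t+\nu_t\big(\mathcal P_\Lambda(\lambda_t-\eta^2m_t^\lambda)-\lambda_t\big)$.
> 3. Set $b_{t+1}=b_t-\nu_t\eta\,m_t^b$.
> 4. With one fresh sample, set $m_{t+1}=(1-\nu_t)m_t+\nu_t\hat F(w_{t+1})$.

### 5.1 Theoretical Results

**Assumptions.** The following condition replaces Assumptions 1 and 2. It places no bound on the costs themselves.

**Assumption 3.** We have $\ell_S\in[0,1]$. The functions $c_S$ and $\ell_S$ are twice continuously differentiable in $\theta$, with gradients and Hessians bounded by some $G\ge1$.

**Convergence Analysis.** Let $f_1$ be the function $f$ with $\min_S z_S$ replaced by $-\log\sum_Se^{-z_S}$. Define the dual gap $\Gamma(\theta,b)=f_1(\theta,b^*(\theta))-f_1(\theta,b)$, and put $\Gamma_0=\Gamma(\theta_0,b_0)$. If $b_0=0$, then $\Gamma_0\le N+\mathbb E[\max_Sc_S-\min_Sc_S]$, with the costs evaluated at $\theta_0$.

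**Theorem 3.** *There is a polynomial $C_0=C_0(N,G)$ such that, under Assumption 3, for $0<\eta\le1/(8C_0)$ and any nonincreasing $\nu_t\in(0,1]$, Algorithm 2 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla J(\theta_t)\|^2+\|\mathrm{load}(\theta_t,b_t)-a\|^2\Big]\le\frac{4C_0}{\eta^3}\cdot\frac{C_0+\Gamma_0+1+\sum_{t<T}\nu_t^2}{T\nu_{T-1}} .
$$

*With $\eta=1/(8C_0)$ and $\nu_t=T^{-1/2}$, the sample complexity is $\mathrm{poly}(N,G,\Gamma_0)\,\varepsilon^{-4}$. With $\nu_t=(t+1)^{-1/2}$, the same holds up to logarithmic factors.*

**Remark 4 (Comparison).** Minimizing $J$ is a bilevel problem, and standard single-loop bounds grow polynomially in $1/\mu$. Take $N=2$, $K=1$, equal targets and $c_1-c_2=\pm1/\tau$ with equal probabilities. Then $\mu\le2e^{-1/\tau}$, so those bounds are exponential in $1/\tau$ even for two well-separated groups of inputs. The bound in Theorem 3 is polynomial in $1/\tau$.

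## 6 Proof Outlines

### 6.1 Proof Outline for Theorems 1 and 2

When the biases change, inputs move toward the units whose bias has increased less. These movements cannot cancel around a cycle, so the change in the loads controls their total mass (Lemma 1). It follows that an unbalanced plan certifies a decrease of $\Phi$ from $\theta$ to $\theta'$, up to an error $\kappa\|\theta'-\theta\|\,\|u(\pi)\|$ (Lemma 2).

We apply this certificate to the average plan over a window of iterations. The two updates contribute negative squares of the primal displacement and of the accumulated imbalance. When $\eta\ge32\kappa^2\gamma$, these squares absorb the error (Lemma 3). We then sum over windows with the geometric weights of a momentum average, and the objective values and dual gaps telescope. For Algorithm 1, momentum is thus needed only in the analysis.

Theorem 2 arranges the units in a chain, along which a correction of the biases travels slowly.

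### 6.2 Proof Outline for Theorem 3

The potential is the sum of $J$, a regression gap for $\lambda$, the dual gap $\Gamma$ and the squared momentum error. Lemma 1 bounds every coupling term by the *residuals* of the equations for $b$ and $\lambda$. We never need to show that these variables are close to their solutions, which is the step that would introduce $1/\mu$.

## 7 Conclusions and Future Works

We have shown that loss-free balancing can be combined with training at the $O(\varepsilon^{-4})$ rate of ordinary SGD, on one timescale and without dual curvature. The results cover hard routing by the training cost and sampled routing with a general loss. They do not cover the sign update, or deterministic routing with an unrelated loss. It also remains open whether a different algorithm can reduce the factor $N^3$ in the sample complexity.

## References

- Ahrac, S., Hochwald, N., Geva, M. (2026). Routers learn the geometry of their experts: Geometric coupling in sparse mixture-of-experts. arXiv:2605.12476.
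- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Asano, Y., Rupprecht, C., Vedaldi, A. (2020). Self-labelling via simultaneous clustering and representation learning. *ICLR*.
- Bansil, M., Kitagawa, J. (2022). Quantitative stability in the geometry of semi-discrete optimal transport. *IMRN*.
- Caron, M., et al. (2020). Unsupervised learning of visual features by contrasting cluster assignments. *NeurIPS*.
- Chen, X., Xiao, T., Balasubramanian, K. (2024). Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *JMLR*.
- Chen, Y., Telgarsky, M., Zhang, C., Bailey, B., Hsu, D., Peng, J. (2019). A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. *ICML*.
- Dagréou, M., Ablin, P., Vaiter, S., Moreau, T. (2022). A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*.
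- Davis, D., Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*.
- DeepSeek-AI (2024). DeepSeek-V3 technical report. arXiv:2412.19437.
- DeSieno, D. (1988). Adding a conscience to competitive learning. *IEEE International Conference on Neural Networks*.
- Genevay, A., Cuturi, M., Peyré, G., Bach, F. (2016). Stochastic optimization for large-scale optimal transport. *NeurIPS*.
- Han, X. Y., Zhong, Y. (2025). A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv preprint.
- Houdard, A., Leclaire, A., Papadakis, N., Rabin, J. (2023). On the gradient formula for learning generative models with regularized optimal transport costs. *TMLR*.
- Lewis, M., et al. (2021). BASE layers: Simplifying training of large, sparse models. *ICML*.
- Lin, T., Jin, C., Jordan, M. (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.
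- Qiu, S., Yang, Z., Wei, X., Ye, J., Wang, Z. (2020). Single-timescale stochastic nonconvex-concave optimization for smooth nonlinear TD learning. arXiv preprint.
- Rafique, H., Liu, M., Lin, Q., Yang, T. (2022). Weakly-convex–concave min–max optimization: Provable algorithms and applications in machine learning. *Optimization Methods and Software*.
- Sanjabi, M., Ba, J., Razaviyayn, M., Lee, J. (2018). On the convergence and robustness of training GANs with regularized optimal transport. *NeurIPS*.
- Shi, J., Luo, L. (2026). Nonsmooth nonconvex-concave minimax optimization: Convergence criteria and algorithms. arXiv:2604.21371.
- Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*.
- Wang, L., Gao, H., Zhao, C., Sun, X., Dai, D. (2024). Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664.
- Yang, J., Kiyavash, N., He, N. (2020). Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*.

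# Supplementary Material

## A Preliminaries

Given $x$, let $S,S'$ be independent draws from (3), and put

$$
H=\mathbb E\operatorname{Cov}(1_S\mid x)=\tfrac12\mathbb E\big[(1_S-1_{S'})(1_S-1_{S'})^\top\big].
$$

Differentiation gives $\nabla_bf_1=\mathrm{load}-a$ and $\nabla_b^2f_1=-H$. Every $K$-subset has positive probability, so the kernel of $H$ is spanned by $\mathbf 1$.

The target $a$ lies in the relative interior of the convex hull of the vectors $1_S$. Hence $\min_Sb_S-\langle a,b\rangle$ tends to $-\infty$ as $\|b\|\to\infty$ in $\mathbf 1^\perp$. It follows that $f_1(\theta,\cdot)$ has a unique maximizer $b^*(\theta)$ on $\mathbf 1^\perp$. This maximizer is continuously differentiable by the implicit function theorem.

A *rank vector* of $v\in\mathbb R^N$ is a permutation $R$ of $(1,\dots,N)$ such that $R_i<R_j$ implies $v_i\le v_j$.

**Lemma 1.** *Let $v\in\mathbb R^N$ have rank vector $R$. For arbitrary costs:*

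*(a) $\mathbb E|v_S-v_{S'}|\le2\langle R,Hv\rangle$.*

*(b) If $Hv=\frac12\mathbb E[(1_S-1_{S'})Y]$ for a random variable with $|Y|\le y$, then $\max_iv_i-\min_iv_i\le(N-1)y$.*

*(c) For all $b,b'$,*

$$
\mathbb E_x\|p_{\theta,b}(\cdot\mid x)-p_{\theta,b'}(\cdot\mid x)\|_1\le N^{3/2}\|\mathrm{load}(\theta,b)-\mathrm{load}(\theta,b')\|.
$$

*Proof.* Fix $x$ and $i\ne j$. Let $e_m$ be the elementary symmetric polynomials in the weights $e^{-c_l-b_l}$, $l\notin\{i,j\}$, with $e_m=0$ for indices out of range. The conditional covariance of the events $i\in S$ and $j\in S$ is a positive multiple of $e_{K-2}e_K-e_{K-1}^2$. This is nonpositive by Newton's inequalities, so $H_{ij}\le0$. Since $H\mathbf 1=0$, nested sets $U\subseteq U'$ satisfy

$$
1_U^\top H1_{U'}=-1_U^\top H1_{(U')^c}\ge0 .
$$

For $1\le j<N$, let $U_j=\{i:R_i>j\}$, and write $v=(\min_i v_i)\mathbf 1+\sum_j\beta_j1_{U_j}$ with $\beta_j\ge0$. Put

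$$
Z_j=|S\cap U_j|-|S'\cap U_j|,\qquad h_j=1_{U_j}^\top H1_{U_j}=\tfrac12\mathbb EZ_j^2>0 .
$$

The variable $Z_j$ is an integer and the sets $U_j$ are nested. Therefore

$$
\mathbb E|Z_j|\le2h_j,\qquad \beta_jh_j\le\langle1_{U_j},Hv\rangle.\tag{4}
$$

For (a), combine (4) with $\sum_j1_{U_j}=R-\mathbf 1$:

$$
\mathbb E|v_S-v_{S'}|\le\sum_j\beta_j\mathbb E|Z_j|\le2\langle R,Hv\rangle .
$$

For (b), (4) gives $\beta_jh_j\le\frac12\mathbb E[Z_jY]\le yh_j$. Thus each $\beta_j\le y$.

For (c), take $v=b'-b$ and follow the segment $b+sv$, $s\in[0,1]$. Along it, $\partial_sp(S\mid x)=-p(S\mid x)(v_S-\mathbb E[v_S\mid x])$ and $\partial_s\mathrm{load}=-Hv$. By Jensen's inequality and (a),

$$
\mathbb E_x\|\partial_sp\|_1\le-2\langle R,\partial_s\mathrm{load}\rangle .
$$

Integrate in $s$. The difference of the loads is orthogonal to $\mathbf 1$, and the centered rank vector has squared norm $(N^3-N)/12$. The Cauchy–Schwarz inequality finishes the proof. ∎

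## B Proofs for Algorithm 1

**Lemma 2.** *Under Assumption 1, for all $\theta,\theta',b$ and every plan $\pi$,*

$$
\Phi(\theta')-\Phi(\theta)+f(\theta,b)\le\mathcal C(\theta',\pi)+\langle b,u(\pi)\rangle+\kappa\|\theta'-\theta\|\,\|u(\pi)\| .
$$

*Proof.* Let $a'=a+u(\pi)$. By mixing $\pi$ with the uniform plan and passing to the limit, we may assume $a'\in(0,1)^N$. Define

$$
V(\theta,a')=\max_{b'}\big\{\mathbb E\min_S(c_S+b'_S)-\langle a',b'\rangle\big\}.
$$

Define $V_\tau$ in the same way, using $-\tau\log\sum_Se^{-(c_S+b'_S)/\tau}$ in place of the minimum. Then $|V-V_\tau|\le\tau\log\binom NK$.

Let $p,p'$ be the routing laws at the maximizers for the targets $a,a'$. Their loads are $a$ and $a'$. For any fixed subset $S_0$, the envelope theorem gives

$$
\nabla_\theta\big[V_\tau(\theta,a)-V_\tau(\theta,a')\big]=\mathbb E_x\sum_S\big(p(S\mid x)-p'(S\mid x)\big)\nabla(c_S-c_{S_0}).
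$$

By Lemma 1(c), applied to the costs $c/\tau$, this gradient has norm at most $\kappa\|a-a'\|$. Integrating from $\theta$ to $\theta'$ and letting $\tau\to0$ yields

$$
\Phi(\theta')-\Phi(\theta)\le V(\theta',a')-V(\theta,a')+\kappa\|\theta'-\theta\|\,\|u(\pi)\| .
$$

The plan $\pi$ has load $a'$, so $V(\theta',a')\le\mathcal C(\theta',\pi)$. Choosing $b'=b$ gives $V(\theta,a')\ge f(\theta,b)-\langle b,u(\pi)\rangle$. ∎

For the rest of the proof of Theorem 1, shift the costs so that $\Phi^*=0$. Let $e_t=\hat\theta_t-\theta_t$ for $t>T/2$, and $e_t=0$ otherwise. The function defining $\hat\theta_t$ is $(\rho-L)$-strongly concave, so

$$
\Phi(\theta_t+e_t)\ge\Phi(\theta_t)+(\rho-L/2)\|e_t\|^2.\tag{5}
$$

We use the nonnegative quantities

$$
\Phi_t=\mathbb E\Phi(\theta_t),\qquad D_t=\Phi_t-\mathbb Ef(\theta_t,b_t),\qquad E_t=\mathbb E\|e_t\|^2,
$$

$$
A_{s,t}=\mathbb E\|\theta_t-\theta_s\|^2,\qquad B_{s,t}=\mathbb E\Big\|\sum_{r=s}^{t-1}u_r\Big\|^2 .
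$$

They are finite by Assumptions 1 and 2.

**Lemma 3.** *Suppose $\eta\ge32\kappa^2\gamma$. For $0\le s<t\le T$ and $h=t-s$,*

$$
\begin{aligned}
&h(\Phi_t-D_s)-\sum_{r=s}^{t-1}(\Phi_r-D_r)+\Big[h\Big(\rho-\frac{3L}2\Big)-\frac9{4\gamma}\Big]E_t\\
&\qquad\le-\frac{A_{s,t}}{8\gamma}-\frac{\eta B_{s,t}}8+L\sum_{r=s}^{t-1}A_{r,t}+h(4\gamma\sigma^2+2\eta K).
\end{aligned}
$$

*Proof.* All sums run over $s\le r<t$. Let $\pi_r$ be the plan used at step $r$, given the history, and let $\bar g_r=\mathbb E_rg_r$. Then

$$
u(\pi_r)=u_r,\qquad \nabla_\theta\mathcal C(\theta_r,\pi_r)=\bar g_r,\qquad \mathcal C(\theta_r,\pi_r)=f(\theta_r,b_r)-\langle b_r,u_r\rangle .
$$

Put $\theta'=\theta_t+e_t$, $y=\theta'-\theta_s$ and $U=\sum u_r$. Lemma 2 is deterministic, so we may apply it on each sample path to $(\theta_s,\theta',b_s)$ and the plan $h^{-1}\sum\pi_r$. By the $L$-smoothness of $\mathcal C(\cdot,\pi_r)$,

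$$
\begin{aligned}
&h\big[\Phi(\theta')-\Phi(\theta_s)+f(\theta_s,b_s)\big]-\sum f(\theta_r,b_r)\\
&\quad\le\sum\langle\bar g_r,\theta'-\theta_r\rangle+\sum\langle u_r,b_s-b_r\rangle+\kappa\|y\|\|U\|+\frac L2\sum\|\theta'-\theta_r\|^2 .
\end{aligned}\tag{6}
$$

We bound the four terms on the right.

*First term.* The parameter update gives

$$
\sum\langle g_r,\theta_t-\theta_r\rangle=-\frac{\|\theta_t-\theta_s\|^2}{2\gamma}-\frac\gamma2\sum\|g_r\|^2,
$$

$$
\sum\langle g_r,e_t\rangle=-\frac{\langle\theta_t-\theta_s,e_t\rangle}\gamma\le\frac{\|\theta_t-\theta_s\|^2}{8\gamma}+\frac{2\|e_t\|^2}\gamma .
$$

Let $\xi_r=g_r-\bar g_r$. Since $\mathbb E\langle\xi_r,\theta_r-\theta_s\rangle=0$ and $\mathbb E\|\sum\xi_r\|^2\le h\sigma^2$,

$$
-\mathbb E\sum\langle\xi_r,\theta'-\theta_r\rangle=-\mathbb E\Big\langle\sum\xi_r,y\Big\rangle\le4\gamma\sigma^2h+\frac{\mathbb E\|y\|^2}{16\gamma}.
$$

The first term therefore has expectation at most

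$$
-\frac{3A_{s,t}}{8\gamma}+\frac{2E_t}\gamma+4\gamma\sigma^2h+\frac{\mathbb E\|y\|^2}{16\gamma}.
$$

*Second term.* Let $d_r=1_{S_r}-a$. We have $\|d_r\|^2\le2K$ and $\mathbb E_r\|d_r-u_r\|^2\le K$. Hence $B_{s,t}\le2\mathbb E\|\sum d_r\|^2+2Kh$. Since $b_s-b_r$ is determined before step $r$,

$$
\mathbb E\sum\langle u_r,b_s-b_r\rangle=-\frac\eta2\mathbb E\Big\|\sum d_r\Big\|^2+\frac\eta2\sum\mathbb E\|d_r\|^2\le-\frac{\eta B_{s,t}}4+2\eta Kh .
$$

*Third term.* By Young's inequality and the condition on $\eta$,

$$
\kappa\|y\|\|U\|\le\frac\eta8\|U\|^2+\frac{2\kappa^2}{\eta}\|y\|^2\le\frac\eta8\|U\|^2+\frac{\|y\|^2}{16\gamma}.
$$

*Fourth term.* Its expectation is at most $L\sum A_{r,t}+hLE_t$.

Substitute these bounds into (6), and use (5) and $\mathbb E\|y\|^2\le2A_{s,t}+2E_t$. ∎

### B.1 Proof of Theorem 1

Recall that $\nu=16\gamma L$, so $\nu\le1$ and $\nu T\ge2$. Put $q=1-\nu$, $\alpha_0=\alpha_T=1$, and $\alpha_t=\nu$ for $0<t<T$. For $s<t$, define

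$$
\omega_{s,t}=\alpha_s\alpha_tq^{t-s-1}.
$$

If each time $t$ is marked independently with probability $\alpha_t$, then $\omega_{s,t}$ is the probability that $s$ and $t$ are consecutive marks. Consequently, for $0\le r<T$,

$$
\sum_{(s,t):\,s\le r<t}\omega_{s,t}=1,\qquad \sum_{s\le r}\omega_{s,t}=\alpha_tq^{t-r-1}\le\frac{\omega_{r,t}}\nu\quad(t>r).\tag{7}
$$

Summing over $r$, and using the symmetry under time reversal, we obtain $\sum_{s<t}\omega_{s,t}(t-s)=T$ and

$$
\sum_s\omega_{s,t}(t-s)=\frac{\alpha_t(1-q^t)}\nu,\qquad\sum_t\omega_{s,t}(t-s)=\frac{\alpha_s(1-q^{T-s})}\nu.\tag{8}
$$

Multiply Lemma 3 by $\omega_{s,t}$ and sum over all pairs. Write $\mathcal A=\sum\omega_{s,t}A_{s,t}$ and $\mathcal B=\sum\omega_{s,t}B_{s,t}$.

*Objective values and gaps.* By (7) and (8), these terms add up to

$$
\sum_{t=1}^T\frac{\alpha_t(1-q^t)}\nu\Phi_t-\sum_{s=0}^{T-1}\frac{\alpha_s(1-q^{T-s})}\nu D_s-\sum_{r=0}^{T-1}(\Phi_r-D_r)\ \ge\ -\frac{D_0}\nu-\sum_{r=0}^{T-1}q^r\Phi_r .
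$$

For $z\in\partial\Phi(\theta_0)$ and all $\theta$, we have

$$
0\le\Phi(\theta)\le\Phi_0+\langle z,\theta-\theta_0\rangle+\tfrac L2\|\theta-\theta_0\|^2 .
$$

Minimizing the right side gives $\|z\|^2\le2L\Phi_0$. Young's inequality then gives $\Phi_r\le2\Phi_0+LA_{0,r}$. Since $q^r\le\omega_{0,r}/\nu$ for $r\ge1$, the total is at least $-(\Delta+L\mathcal A)/\nu$.

*Displacements.* By (7), the terms $L\sum_rA_{r,t}$ add up to at most $L\mathcal A/\nu$. Because $2L/\nu=1/(8\gamma)$, the term $-\mathcal A/(8\gamma)$ cancels both occurrences of $L\mathcal A/\nu$.

*Stationarity.* For $t>T/2$ we have $q^t\le e^{-1}$. Also $\sum_s\omega_{s,t}=\alpha_t\ge\nu$. The coefficient of $E_t$ is therefore at least

$$
\frac{\alpha_t}\nu\Big[\frac12\Big(\rho-\frac{3L}2\Big)-36L\Big]\ge13L\ge\frac{\rho^2}{800L}.
$$

*Imbalance.* By (7),

$$
\bar u_t=\nu\sum_{s<t}\frac{\omega_{s,t}}{\alpha_t}\sum_{r=s}^{t-1}u_r .
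$$

Jensen's inequality gives $\sum_t\mathbb E\|\bar u_t\|^2\le\nu\mathcal B$. Hence $\eta\mathcal B/8\ge\frac{\kappa^2}{4L}\sum_t\mathbb E\|\bar u_t\|^2$.

Together, these estimates give

$$
\frac1{800L}\sum_{t>T/2}\mathbb E\,\mathfrak M_t^2\le\frac\Delta{16\gamma L}+T(4\gamma\sigma^2+2\eta K).
$$

Multiplying by $1600L/T$ proves (2). ∎

### B.2 Proof of Theorem 2

Let $n=N-1$, and let the input $j$ be uniform on $\{1,\dots,n\}$. Set

$$
c_i(\theta,j)=\frac{\theta^2}2+\begin{cases}\theta,&i=j,\\-\theta,&i=j+1,\\4N^2,&\text{otherwise.}\end{cases}
$$

Take $a_1=a_N=1/(2n)$ and $a_i=1/n$ otherwise, and use exact sample gradients.

The plan that splits input $j$ equally between units $j$ and $j+1$ is balanced and has cost $\theta^2/2$. For $|\theta|\le2$, it minimizes the biased cost with $b_i=2\theta i$. So $\Phi(\theta)=\theta^2/2$ on this interval. Elsewhere, $\Phi(\theta)\ge f(\theta,0)=\theta^2/2-|\theta|>0$. Thus $(0,0)$ is a global solution and $\Delta=\theta_0+\theta_0^2$.

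The update gives $|\theta_t|\le\theta_0+\gamma t\le1/4$ for $t\le T$. In this range $\hat\theta_t=\rho\theta_t/(\rho-1)$, so $\mathfrak M_t\ge|\theta_t|$.

Consider

$$
X_t=\theta_t^2-\frac\gamma\eta\|b_t\|^2 .
$$

While $X_t>0$, we have $\|b_t\|\le N^{3/2}|\theta_t|/24$, and input $j$ goes to unit $j$ or $j+1$. Expanding the two updates gives

$$
\mathbb E_t[X_{t+1}-X_t]\ge2\gamma\Big(\frac1n\sum_{j=1}^n\Big|\theta_t-\frac{b_{t,j+1}-b_{t,j}}2\Big|-\theta_t^2-\eta\Big).\tag{9}
$$

To bound the average, use the weights $k_j=4j(N-j)/N^2\in[0,1]$. They satisfy $n^{-1}\sum_jk_j\ge2/3$, $k_0=k_N=0$ and $|k_j-k_{j-1}|\le4/N$. Summation by parts shows that the average in (9) is at least

$$
\frac23|\theta_t|-\frac{4\|b_t\|}{N^{3/2}}\ge\frac12|\theta_t| .
$$

Since $\sqrt{X_t}\le|\theta_t|\le1/4$, the drift in (9) is at least $\gamma\sqrt{X_t}/2-2\gamma\eta$.

Stop the process when $X_t\le0$. For fixed $N$, its martingale part has increments $O(\gamma)$ over $T=1/(8\gamma)$ steps. By Doob's inequality, its maximum absolute value tends to zero in probability. Also $\gamma\eta T\to0$. So, with probability tending to one, up to and including the stopping time,

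$$
X_t\ge\frac{\theta_0^2}2+\frac\gamma2\sum_{r<t}\sqrt{X_r}.
$$

On this event, we show by induction that $\sqrt{X_t}\ge\theta_0/2+\gamma t/5$ for small $\gamma$. If this holds at all earlier times, then

$$
X_t\ge\frac{\theta_0^2}2+\frac{\theta_0\gamma t}4+\frac{\gamma^2t(t-1)}{20}\ge\Big(\frac{\theta_0}2+\frac{\gamma t}5\Big)^2,
$$

where the last step holds once $\gamma\le40\theta_0^2$. The process therefore never stops, and $|\theta_t|\ge\gamma t/5\ge1/80$ for $t>T/2$. ∎

## C Proofs for Algorithm 2

In this section, $C$ denotes a quantity bounded by a fixed polynomial in $N$ and $G$. Its value may change between occurrences. We always take $\lambda\in\Lambda$, a condition that Algorithm 2 preserves. A star on $\mathbb E$, $p$ or $H$ means evaluation at $b=b^*(\theta)$.

The mean $F$ of $\hat F$ has components

$$
\begin{aligned}
F^\theta&=\mathbb E\big[\nabla\ell_S-(\ell_S-\lambda_S)(\nabla c_S-\nabla c_{S'})\big],\\
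F^\lambda&=\mathbb E\big[(\lambda_S-\ell_S)(1_S-1_{S'})\big],\\
F^b&=a-\mathrm{load}(\theta,b).
\end{aligned}\tag{10}
$$

The first two derivatives of $\log p_{\theta,b}(S\mid x)$ in $(\theta,b)$ are bounded by $C$. Consequently $F$ and $\nabla f_1$ are $C$-Lipschitz. Also $\|\hat F\|\le C$.

For a scalar function $\psi_S(\theta,x)$, define $\mathcal R\psi(\theta)\in\mathbf 1^\perp$ by

$$
H^*\mathcal R\psi=\tfrac12\mathbb E^*\big[(1_S-1_{S'})(\psi_S-\psi_{S'})\big],
$$

and put $\lambda^*=\mathcal R\ell$.

**Lemma 4.** *We have $\|\lambda^*\|_\infty\le N-1$. The maps $b^*$, $\lambda^*$ and the Jacobian of $b^*$ are $C$-Lipschitz. Moreover, $\nabla J(\theta)=F^\theta(\theta,\lambda^*,b^*)$.*

*Proof.* The first claim follows from Lemma 1(b) with $y=1$, because $\lambda^*\perp\mathbf 1$.

Let a dot denote differentiation in $\theta$ along a unit vector. Differentiating $\mathrm{load}(\theta,b^*)=a$ gives $\dot b^*=-\mathcal R\dot c$. By Lemma 1(b), $\|\dot b^*\|\le C$. Hence the total derivative of $\log p^*(S\mid x)$ is bounded by $C$.

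Now let $\psi$ be continuously differentiable with $|\psi|,\|\nabla\psi\|\le G$. Put $v=\mathcal R\psi$ and $z_S=\psi_S-v_S$. By Lemma 1(b), $|z_S|\le C$. Differentiating the identity $\mathbb E^*[(1_S-1_{S'})(z_S-z_{S'})]=0$ gives $H^*\dot v=\frac12\mathbb E^*[(1_S-1_{S'})Y]$, where

$$
Y=\dot\psi_S-\dot\psi_{S'}+(z_S-z_{S'})\Big(\frac{\dot p^*(S\mid x)}{p^*(S\mid x)}+\frac{\dot p^*(S'\mid x)}{p^*(S'\mid x)}\Big).
$$

Since $|Y|\le C$, Lemma 1(b) gives $\|\dot v\|\le C$. Applying this to $\ell$ and to each directional derivative of $c$ proves the Lipschitz claims.

Finally, the gradient of $\mathbb E_{\theta,b}[\ell_S]$ in $b$, evaluated at $b^*$, is $-H^*\lambda^*$. Its contribution to $\dot J$ is

$$
-\langle\lambda^*,H^*\dot b^*\rangle=\mathbb E^*[\lambda^*_S(\dot c_S-\dot c_{S'})].
$$

The derivative at fixed $b$ is $\mathbb E^*[\dot\ell_S-\ell_S(\dot c_S-\dot c_{S'})]$. Adding the two proves the formula for $\nabla J$. ∎

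From now on, let $v=\lambda-\lambda^*(\theta)$, and define

$$
Q(\theta,\lambda)=\tfrac12v^\top H^*v=\tfrac14\mathbb E^*(v_S-v_{S'})^2,\qquad P(w)=J(\theta)+Q(\theta,\lambda)+\Gamma(\theta,b)\ge0 .
$$

We measure the errors in $b$ and $\lambda$ by $\delta_b=\|F^b(w)\|$ and $\delta_\lambda=\mathbb E^*|v_S-v_{S'}|$.

**Lemma 5.** *The gradient of $P$ is $C$-Lipschitz, and $\nabla_bP=F^b$. In addition,*

$$
\|\nabla_\lambda P-F^\lambda\|\le C\delta_b,\qquad \|\nabla_\theta P-F^\theta\|+\|\nabla J-F^\theta\|\le C(\delta_b+\delta_\lambda).\tag{11}
$$

*If $\beta>0$ and $\beta\|\nabla_\lambda P\|_\infty\le1$, then*

$$
\delta_\lambda\le2N^{3/2}\,\frac{\|\lambda-\mathcal P_\Lambda(\lambda-\beta\nabla_\lambda P)\|}\beta.\tag{12}
$$

*Proof. Smoothness.* The gradients of $J$ and $\Gamma$ are $C$-Lipschitz by Lemma 4 and the envelope theorem. For $Q$, put

$$
\tilde Q(\theta,\lambda,b)=\tfrac14\mathbb E_{\theta,b}(\ell_S-\lambda_S-\ell_{S'}+\lambda_{S'})^2 .
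$$

Its first two derivatives are bounded by $C$. We have $Q=\tilde Q(\theta,\lambda,b^*)-\tilde Q(\theta,\lambda^*,b^*)$ and $\nabla_\lambda\tilde Q(\theta,\lambda^*,b^*)=0$. The chain rule therefore expresses $\nabla Q$ through $\nabla\tilde Q$ and the Jacobian of $b^*$, with no derivative of $\lambda^*$. By Lemma 4, $\nabla Q$ is $C$-Lipschitz.

*Proof of (11).* The integrands of $F^\theta$ and $F^\lambda$ in (10) are bounded by $C$ and do not depend on $b$. By Lemma 1(c), replacing $b$ with $b^*$ changes these two means by at most $C\delta_b$. For the same reason,

$$
\|\nabla_\theta\Gamma\|=\|\mathbb E^*\nabla c_S-\mathbb E\nabla c_S\|\le C\delta_b .
$$

Since $\nabla_\lambda P=H^*v=F^\lambda(\theta,\lambda,b^*)$, the first inequality follows.

Next,

$$
F^\theta(\theta,\lambda,b^*)-\nabla J=\tfrac12\mathbb E^*\big[(v_S-v_{S'})(\nabla c_S-\nabla c_{S'})\big],
$$

which has norm at most $C\delta_\lambda$. Differentiate $Q=\frac14\mathbb E^*(v_S-v_{S'})^2$ in $\theta$. Every resulting term contains a factor $v_S-v_{S'}$, and its other factors are bounded by $C$. So $\|\nabla_\theta Q\|\le C\delta_\lambda$, which completes the proof of (11).

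*Proof of (12).* Let $z=H^*v$ and $\tilde z=(\lambda-\mathcal P_\Lambda(\lambda-\beta z))/\beta$. There are three cases for each coordinate $i$.

- If it is clipped at $N$, then $\lambda_i>N-1$. Hence $v_i>0$ and $\tilde z_i\ge z_i$.
- If it is clipped at $-N$, then similarly $v_i<0$ and $\tilde z_i\le z_i$.
- Otherwise $\tilde z_i=z_i$.

Let $R$ be a rank vector of $v$, and set $\tilde R=R-|\{i:v_i\le0\}|\,\mathbf 1$. Then $\tilde R_i>0$ exactly when $v_i>0$. Since $z\perp\mathbf 1$,

$$
\langle R,z\rangle=\langle\tilde R,z\rangle\le\langle\tilde R,\tilde z\rangle\le N^{3/2}\|\tilde z\| .
$$

Lemma 1(a) now gives (12). ∎

### C.1 Proof of Theorem 3

Let $(\eta_\theta,\eta_\lambda,\eta_b)=(\eta^3,\eta^2,\eta)$. For each block $j\in\{\theta,\lambda,b\}$, write the update as $w^j_{t+1}=w^j_t-\nu_t\eta_jd^j_t$. Then $d_t^\theta=m_t^\theta$ and $d_t^b=m_t^b$. By the optimality condition for projection, $\langle m_t^j,d_t^j\rangle\ge\|d_t^j\|^2$ in all three blocks.

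Put $\zeta_t=m_t-F(w_t)$. Then $\delta_b\le\|d_t^b\|+\|\zeta_t\|$. Suppose that $\eta^2\|\nabla_\lambda P\|_\infty\le1$. Since projection is nonexpansive, (12) and (11) give

$$
\delta_\lambda\le2N^{3/2}\big(\|d_t^\lambda\|+\|\nabla_\lambda P-m_t^\lambda\|\big)\le C\big(\|d_t^\lambda\|+\|d_t^b\|+\|\zeta_t\|\big).
$$

By (11), there is thus a polynomial $C_0\ge1$, independent of $\eta$, such that

$$
\begin{aligned}
\|\nabla_bP-m_t^b\|^2&\le\|\zeta_t\|^2,\\
\|\nabla_\lambda P-m_t^\lambda\|^2&\le C_0\big(\|d_t^b\|^2+\|\zeta_t\|^2\big),\\
\|\nabla_\theta P-m_t^\theta\|^2&\le C_0\big(\|d_t^\lambda\|^2+\|d_t^b\|^2+\|\zeta_t\|^2\big),\\
\|\nabla J\|^2+\delta_b^2&\le C_0\big(\|d_t\|^2+\|\zeta_t\|^2\big).
\end{aligned}\tag{13}
$$

Enlarge $C_0$ so that it also bounds $\|\nabla_\lambda P\|_\infty$, $J+Q$, the variance of $\hat F$, the Lipschitz constant of $\nabla P$ and the squared Lipschitz constant of $F$. The condition $\eta\le1/(8C_0)$ then ensures $\eta^2\|\nabla_\lambda P\|_\infty\le1$.

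Let $W_t=\sum_j\eta_j\|d_t^j\|^2$. We have $\|w_{t+1}-w_t\|^2\le\nu_t^2\eta W_t$, and (13) gives

$$
\sum_j\eta_j\|\nabla_jP-m_t^j\|^2\le\tfrac14W_t+\tfrac54\eta\|\zeta_t\|^2 .
$$

Also $\langle\nabla_jP,d_t^j\rangle\ge\frac12\|d_t^j\|^2-\frac12\|\nabla_jP-m_t^j\|^2$. The smoothness of $P$ therefore yields

$$
P(w_{t+1})-P(w_t)\le-\nu_t\Big(\frac12-\frac18-\frac1{16}\Big)W_t+\nu_t\eta\|\zeta_t\|^2.\tag{14}
$$

The momentum error satisfies

$$
\zeta_{t+1}=(1-\nu_t)\big(\zeta_t+F(w_t)-F(w_{t+1})\big)+\nu_t\big(\hat F(w_{t+1})-F(w_{t+1})\big).
$$

The last term has conditional mean zero. By convexity of the squared norm,

$$
\mathbb E\|\zeta_{t+1}\|^2\le(1-\nu_t)\mathbb E\|\zeta_t\|^2+C_0\nu_t\eta\,\mathbb EW_t+C_0\nu_t^2.\tag{15}
$$

Define the Lyapunov function $\Psi_t=\mathbb E[P(w_t)+2\eta\|\zeta_t\|^2]\ge0$. Add $2\eta$ times (15) to the expectation of (14). Since $2C_0\eta^2\le1/32$ and $2C_0\eta\le1$,

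$$
\Psi_{t+1}-\Psi_t\le-\nu_t\,\mathbb E\Big[\frac{W_t}4+\eta\|\zeta_t\|^2\Big]+\nu_t^2 .
$$

By the last line of (13), the expectation on the right is at least

$$
\frac{\eta^3}{4C_0}\,\mathbb E\big[\|\nabla J(\theta_t)\|^2+\|\mathrm{load}(\theta_t,b_t)-a\|^2\big].
$$

Sum over $t<T$, and use $\nu_t\ge\nu_{T-1}$ and $\Psi_0\le C_0+\Gamma_0+1$. This proves Theorem 3. ∎
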